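# Batch Denoising Just Above the Noise Level: A Quarter-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch denoising via Blahut-Arimoto learns the clean prior when its distortion equals the noise variance. We ask what it learns when the distortion is larger by a small $\varepsilon$. For a scalar source with a Jacobi-type density on an interval, the learned prior breaks into $(\kappa+o(1))\varepsilon^{-1/4}$ atoms, apart from an exponentially small mass. The atoms follow the arcsine law, and we characterize $\kappa$. The rate-distortion function exceeds the Shannon lower bound by $\exp[-(\kappa/2+o(1))\varepsilon^{-1/4}\log(1/\varepsilon)]$. The exponent $1/4$ in this gap persists for convex bodies in every dimension. As a consequence, the best upper confidence bound for the noise variance from $N$ scalar observations overshoots by $(1+o(1))(2\kappa\log\log N/\log N)^4$.

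## 1 Introduction

The method BDBA of [1] runs the Blahut-Arimoto algorithm [2, 3] on noisy data and denoises by sampling the resulting rate-distortion posterior. Theorem 2 of [1] selects the trade-off $\beta$ that makes the distortion equal to the noise variance $\sigma^2$, because the output then has the entropy of the clean data. But $\sigma^2$ is rarely known exactly. What is learned when it is slightly overstated?

Understating it only blurs the prior. Overstating it makes the learned scalar prior discrete [4, 5], even when the clean prior has a density. We determine the number, positions and weights of the atoms, the entropy of the learned prior, and the cost in rate.

The answer is governed by the boundary of the source. A polynomial of degree $k$ resolves distances of order $k^{-2}$ near an endpoint, and the excess noise has width $\sqrt\varepsilon$. These scales meet at $k\asymp\varepsilon^{-1/4}$, and this degree fixes the spacing of the atoms throughout the interior.

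The same degree determines how well $\beta$ can be chosen from data. For the standard neighborhood estimator of $\sigma^2$, the best error bound we know of is $O(\log\log N/\log N)$ [6]. For our scalar sources the true rate is its fourth power, and we find the exact constant.

## 2 Background

### 2.1 Batch Denoising

We observe $y=x^*+e\in\mathbb R^n$, where $x^*\sim P$ and $e\sim\mathcal N(0,\sigma^2I)$ are independent and $\sigma>0$. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. Then $y$ has density $p=P*\varphi_{\sigma^2}$. We consider two classes of sources.

* **(J)** $n=1$, and $P$ has density $v(x)x^a(\ell-x)^b$ on $[0,\ell]$, where $a,b\ge0$ and $v$ is continuous and strictly positive on $[0,\ell]$.
* **(C)** $P$ has a density on a compact convex body in $\mathbb R^n$, bounded above and away from zero there.

Throughout, $P,\sigma,n$ are fixed and logarithms are natural. Constants $c,C>0$ may depend on fixed parameters, but not on $\varepsilon$, $N$ or polynomial degrees. We write $Pg=\int g\,dP$, and $Z$ is an independent standard Gaussian vector.

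### 2.2 Rate Distortion

Put $t=1/(2\beta)=\sigma^2+\varepsilon$. For an infinite batch, the optimization targeted by BDBA is [7, 8]

$$\min_{p(x|y)} I(x;y)+\beta\,\mathbb E|x-y|^2=h(y)-\tfrac n2\log(2\pi t)+\Delta(\varepsilon),\qquad \Delta(\varepsilon):=\min_Q \mathrm{KL}(p\,\|\,Q*\varphi_t). \tag{1}$$

The minimizer $Q_\varepsilon$ is the *learned prior*. It is unique, by strict convexity in $Q*\varphi_t$ and injectivity of Gaussian convolution. With $f=Q_\varepsilon*\varphi_t$, the denoiser samples $x$ from $\varphi_t(y-x)Q_\varepsilon(dx)/f(y)$. Optimality is equivalent to

$$\Phi(x):=1-\int\frac{p(y)}{f(y)}\varphi_t(y-x)\,dy\ \ge0\quad\text{on }\mathbb R^n,\qquad \Phi=0\ \text{ on }\operatorname{supp}Q_\varepsilon. \tag{2}$$

Define $\chi^2=\int(p-f)^2/f$ and $d(\varepsilon)=\inf_Q\|p-Q*\varphi_t\|_1$. Pinsker's and Jensen's inequalities give

$$d(\varepsilon)^2/2\le\Delta(\varepsilon)\le\chi^2. \tag{3}$$

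Let $R(D)$ be the rate-distortion function of $y$ under the constraint $\mathbb E|x-y|^2\le nD$. Its excess over the Shannon lower bound is

$$\Gamma(\varepsilon):=R(D)-\big[h(y)-\tfrac n2\log(2\pi eD)\big],\qquad D=\sigma^2+\varepsilon .$$

For $-\sigma^2<\varepsilon\le0$ we have $Q_\varepsilon=P*\mathcal N(0,|\varepsilon|I)$ and $\Delta=\Gamma=\chi=0$. We study $\varepsilon\downarrow0$.

## 3 Methods

### 3.1 Proposed solution

Although $P$ has no Gaussian component, one can remove such a component from its moments. Let

$$W=x^*+i\sqrt\varepsilon Z,\qquad L_\varepsilon g:=\mathbb E\,g(W).$$

Let $\Pi_m$ denote the real polynomials of degree at most $m$. For a polynomial $g$,

$$L_\varepsilon g=\sum_{j\ge0}\frac{(-\varepsilon/2)^j}{j!}P\big((\nabla^2)^jg\big),\qquad L_\varepsilon(g*\varphi_s)=L_{\varepsilon-s}\,g\quad(0\le s\le\varepsilon). \tag{4}$$

Define the *positivity degree*

$$k(\varepsilon):=\max\{k:\ L_\varepsilon g\ge0\text{ for every }g\in\Pi_{2k}\text{ with }g\ge0\text{ on }\mathbb R^n\}.$$

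By (4), it is nonincreasing in $\varepsilon$. We first reduce (1) to $k(\varepsilon)$ and then compute $k(\varepsilon)$.

The constant comes from the integration operator $(V_ag)(s)=\int_s^1g$ on $L^2((0,1),s^a\,ds)$. Set

$$\tau_a:=\inf\Big\{\tau>0:\ \sum_{j\ge0}\frac{(-\tau)^j}{j!}\|V_a^jg\|^2<0\text{ for some }g\Big\},\qquad \kappa:=\big(\ell^2\min(\tau_a,\tau_b)\big)^{1/4}. \tag{5}$$

Thus $\kappa$ depends on neither $\sigma$ nor $v$.

### 3.2 Theoretical analysis

**Lemma 1.** *Let $P$ have compact support and dominate a positive multiple of Lebesgue measure on some ball. Then $k(\varepsilon)\to\infty$. Fix $\gamma,\delta\in(0,1)$. For all small $\varepsilon>0$:*

*(a) $\chi\le(C/k)^k$, where $k=k(\varepsilon)$.*

*(b) $d(\varepsilon)\ge k^{-(1+\gamma)k}$, where $k=k((1-\delta)\varepsilon)+1$.*

*(c) If $n=1$ and $Q_\varepsilon$ has at least $K$ support points in a fixed compact interval, where $1\le K\le1/\varepsilon$, then $\chi\le(C/K)^K$.*

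Parts (a) and (b) locate the gap. Part (c) limits the number of atoms, since too many would force too small a gap. Appendix A gives the proof.

**Lemma 2.** *Under (C), $k(\varepsilon)\asymp\varepsilon^{-1/4}$. Under (J), $0<\kappa<\infty$ and $k(\varepsilon)\sim\kappa\varepsilon^{-1/4}$.*

Appendix B gives the proof.

**Theorem 1.** *Under (J),*

$$\log\frac1{\Gamma(\varepsilon)}\sim\log\frac1{\Delta(\varepsilon)}\sim\frac\kappa2\,\varepsilon^{-1/4}\log\frac1\varepsilon .$$

*Under (C), both logarithms are of exact order $\varepsilon^{-1/4}\log(1/\varepsilon)$. The same statements hold with $\chi^2$ or $d(\varepsilon)^2$ in place of $\Delta(\varepsilon)$.*

So the rate-distortion function leaves the Shannon lower bound at $D=\sigma^2$, but by less than any power of $D-\sigma^2$. Appendix C gives the proof.

Let $A$ be the arcsine law on $[0,\ell]$, with density $1/(\pi\sqrt{x(\ell-x)})$. Under (J), the function $\varrho=dP/dA$, extended by zero, is continuous on $\mathbb R$.

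**Theorem 2.** *Assume (J), and fix any compact interval $\mathcal I\supseteq[-2\ell,2\ell]$. For small $\varepsilon$, the learned prior has finite support. Let $S$ be its set of atoms in $\mathcal I$.*

*(a) $|S|\sim\kappa\varepsilon^{-1/4}$. The remaining atoms number $O(\varepsilon^{-2})$ and have total mass at most $\exp(-c\varepsilon^{-1/4})$.*

*(b) The uniform distribution on $S$ converges weakly to $A$, and*

$$\sum_{x\in S}\Big|Q_\varepsilon\{x\}-\frac{\varrho(x)}{|S|}\Big|\to0 .$$

*(c) The entropy of the denoiser's output is*

$$H(Q_\varepsilon)=\tfrac14\log\tfrac1\varepsilon+\log\kappa-\mathrm{KL}(P\,\|\,A)+o(1).$$

The shape of the source determines the weights of the atoms, while their limiting positions depend only on its support. Appendix D gives the proof. If $x^*$ has independent coordinates of type (J), the product of the scalar learned priors satisfies (2), so Theorem 2 applies to each coordinate.

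**Selecting $\beta$ from data.** The experiments of [1] plot the denoising error against the distortion. This curve barely registers the transition. Write $D=\frac1n\mathbb E|x-y|^2$, $D^*=\frac1n\mathbb E|x-x^*|^2$ and $\mathrm{mmse}=\frac1n\mathbb E|x^*-\mathbb E[x^*|y]|^2$.

**Corollary 1.** *Under (J) or (C),*

$$D=\sigma^2+\varepsilon+O(\chi),\qquad D^*=\sigma^2+\big(2\,\mathrm{mmse}/\sigma^2-1\big)D+O(\chi).$$

The errors vanish for $\varepsilon\le0$ and are smaller than every power of $\varepsilon$ as $\varepsilon\downarrow0$. In particular, $D=\sigma^2$ is not a local minimum of $D^*$ when $\mathrm{mmse}\ne\sigma^2/2$. The proof is in Appendix C.

One can instead estimate $\sigma^2$ directly. Let $\hat p_N$ be the empirical law of $N$ independent observations, and let $d_K$ be the Kolmogorov distance. The neighborhood estimator [9, 10, 6] is

$$U_N=\sup\Big\{t>0:\ d_K(\hat p_N,Q*\varphi_t)\le\sqrt{\log N/N}\text{ for some }Q\Big\}.$$

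**Theorem 3.** *Assume (J), and put $\varepsilon_N=(2\kappa\log\log N/\log N)^4$.*

*(a) $(U_N-\sigma^2)/\varepsilon_N\to1$ in probability.*

*(b) Let $U'_N$ be any statistic such that $\Pr[U'_N\ge t]\ge1-\alpha$ under every sampling density $Q*\varphi_t$. Then under $p$, for every $\lambda\in(0,1)$,*

$$\Pr[U'_N\ge\sigma^2+\lambda\varepsilon_N]\ge1-\alpha-o(1).$$

Thus $U_N$ attains the optimal constant at each source of type (J), without knowing the source. Appendix E gives the proof.

## 4 Example

Let $P$ be uniform on $[0,1]$. Then $\kappa=\tau_0^{1/4}$ and

$$H(Q_\varepsilon)=\tfrac14\log(\tau_0/\varepsilon)+1-\log\pi+o(1).$$

Since $\|V_0\|=2/\pi$, the alternating series in (5) has nonincreasing terms when $\tau\le\pi^2/4$. Hence $\tau_0\ge\pi^2/4$.

For $g(s)=3s-2s^2$, the values of $\|V_0^jg\|^2$ for $j=0,\dots,4$ are, to six decimals,

$$0.8,\quad0.319048,\quad0.054078,\quad0.004486,\quad0.000221 .$$

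At $\tau=3.4$, the first five terms of the series sum to less than $-3\cdot10^{-4}$, and the remainder is nonpositive. Therefore $\tau_0\le3.4$, and $1.25<\kappa<1.36$.

## 5 Related Work

Denoising by compression at the noise level, and the value $D^*=2\,\mathrm{mmse}$ there, go back to Donoho [11]; see also [12]. Fix [4] and Rose [5] showed that the optimal scalar reproduction is discrete where the Shannon lower bound is not tight. Koch [13] characterized asymptotic tightness as $D\to0$. Serov, Balanov and Bendory [14] study the collapse of finite mixtures under an overstated variance. We know of no earlier asymptotics for the gap or the atom count as $D\downarrow\sigma^2>0$ for sources with densities.

Problem (1) is a population version of nonparametric maximum likelihood. Polyanskiy and Wu [15] bounded the number of fitted atoms by counting zeros of an analytic optimality function. Han, Shen and Wu [16] obtained bounds of optimal order for compactly constrained priors. We use the same zero-counting idea, and the identity $L_\varepsilon\Phi=-\chi^2$ below makes it accurate enough to give the leading constant. The link between matched moments and closeness of Gaussian mixtures is standard [17, 18].

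The loss of positivity of $L_\varepsilon$ underlies Lindsay's variance estimator [19] and the heat distance of Curto and di Dio [20]. Lemma 2 gives its large-degree asymptotics. Approximating differentiation of polynomials by Volterra operators comes from the theory of Markov inequalities; see Böttcher and Dörfler [21]. Bounding weights by reproducing kernels is classical in quadrature theory [22].

Kim and Sen [6, Propositions A.2 and A.3] prove the rate $\log\log N/\log N$ for the neighborhood estimator under conditions that include compact support. They also show that this rate is minimax over a class of priors. Theorem 3 concerns a fixed source, so it is consistent with their lower bound.

## 6 Conclusions and Future work

For sources of type (J), overstating the noise variance by $\varepsilon$ turns the learned prior into about $\kappa\varepsilon^{-1/4}$ atoms. The same constant governs the rate gap and the estimation of the noise level.

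We have analyzed the exact optimum (1), and make no claim about the network or the sampler of [1]. We have not determined the leading constant for general convex bodies, or the exact number of negligible atoms outside a fixed interval.

## A Proof of Lemma 1

### A.1 Preliminaries

Let $[g]$ be the sum of the absolute values of the coefficients of $g$. Expand $g$ in tensor Legendre polynomials on a cube where $P$ dominates a multiple of Lebesgue measure. In degree at most $2m$, the number of these polynomials, their suprema on the cube and their coefficient sums are all at most $C^m$. Hence

$$Pg\ge c^m[g]\qquad(0\le g\in\Pi_{2m},\ m\ge1). \tag{6}$$

Since $L_\varepsilon\to P$ on each $\Pi_{2m}$, this gives $k(\varepsilon)\to\infty$.

The polynomial $\mathbb E(x_1+\sqrt\varepsilon Z_1)^{2k}-\varepsilon^k(2k-1)!!$ is nonnegative. For $k\le k(\varepsilon)$, applying $L_\varepsilon$ gives $\varepsilon^k(2k-1)!!\le P(x_1^{2k})\le C^k$. Thus

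$$\varepsilon k(\varepsilon)\le C. \tag{7}$$

Taking $Q=P$ in (1) gives $\Delta(\varepsilon)\le\mathrm{KL}(\varphi_{\sigma^2}\|\varphi_t)\to0$. So $f\to p$ in $L^1$, and characteristic functions show that $Q_\varepsilon\to P$ weakly. A fixed ball therefore has $Q_\varepsilon$-mass at least $1/2$. Consequently

$$f(y)\ge c\,e^{-(|y|+C)^2/2t},\qquad p(y)/f(y)\le C\,e^{C|y|-c\varepsilon|y|^2}. \tag{8}$$

In particular $\chi<\infty$.

The formula $\Phi(z)=\int(1-p/f)(y)\,\varphi_t(y-z)\,dy$ extends $\Phi$ to an entire function on $\mathbb C^n$. By Cauchy–Schwarz and (8),

$$|\Phi(z)|\le\chi\Big(\int\frac{|\varphi_t(y-z)|^2}{f(y)}\,dy\Big)^{1/2}\le C\chi\, e^{C|z|^2}. \tag{9}$$

A Gaussian integral gives $\mathbb E\varphi_t(y-W)=p(y)$. For small $\varepsilon$, $\mathbb Ee^{C|W|^2}$ is bounded, so the estimate in (9) justifies Fubini's theorem. We obtain the key identity

$$L_\varepsilon\Phi=\int(1-p/f)\,p=-\chi^2. \tag{10}$$

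Finally, $|W|^2\le C+\varepsilon|Z|^2$, so $\mathbb E(1+|W|^2)^{2k}\le(C+C\varepsilon k)^{2k}$. By Cauchy–Schwarz, whenever $k\ge1$ and $\varepsilon k$ is bounded,

$$\mathbb E\big[e^{C|W|^2}(1+|W|^2)^k\big]\le C^k. \tag{11}$$

### A.2 Proof of (a)

Let $k=k(\varepsilon)$ and $M=\max_{|z|\le2\sqrt k}|\Phi(z)|\le\chi C^k$. Write $\Phi=\sum_j\Phi_j$ in homogeneous polynomials, and let $T=\sum_{j<2k}\Phi_j$. Cauchy's estimate on complex lines gives $|\Phi_j(z)|\le M(|z|/2\sqrt k)^j$.

For real $|x|\le\sqrt k$, this yields $|\Phi(x)-T(x)|\le2M(|x|^2/k)^k$. For $|x|\ge\sqrt k$, it yields $|T(x)|\le2M(|x|^2/k)^k$. Since $\Phi\ge0$, the polynomial

$$g(x)=T(x)+2M(x\cdot x/k)^k\in\Pi_{2k}$$

is nonnegative on $\mathbb R^n$. Hence $L_\varepsilon g\ge0$.

For complex $z$, Cauchy's estimate with radius $2\max(|z|,\sqrt k)$ and (9) give

$$|g(z)-\Phi(z)|\le\chi\,C^ke^{C|z|^2}(|z|^2/k)^k .$$

By (10), (7) and (11), $\chi^2\le L_\varepsilon(g-\Phi)\le\chi(C/k)^k$. ∎

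### A.3 Proof of (b)

**Lemma 3.** *Fix $\gamma\in(0,1)$. The following holds for all large $m$, uniformly in $0<\varepsilon\le1$. Suppose $\|p-Q*\varphi_t\|_1\le\eta:=m^{-(1+\gamma)m}$. Let $Q'$ be the restriction of $Q$ to the ball $|x|\le r:=\sqrt m\log m$. Then $Q(|x|>r)\le4\eta$, and*

$$|Q'g-L_\varepsilon g|\le m^{-\gamma m/2}[g]\qquad(g\in\Pi_{2m}).$$

*Proof.* A Gaussian centered outside the ball puts at least half its mass outside it. Thus $Q(|x|>r)\le2(\eta+Ce^{-cr^2})\le4\eta$, and $\|p-Q'*\varphi_t\|_1\le5\eta$.

Put $\tilde g(y)=\mathbb Eg(y+i\sqrt tZ)$. Then

$$Q'g-L_\varepsilon g=\int\tilde g\,(Q'*\varphi_t-p),\qquad|\tilde g(y)|\le[g]\,C^m(m+|y|^2)^m .$$

The region $|y|\le2r$ contributes at most $5\eta(Cr^2)^m[g]$. Both mixtures have their centers in $|x|\le r$, so by Cauchy–Schwarz the remaining region contributes at most $(Cr^2)^me^{-cr^2}[g]$. Both bounds are $o(m^{-\gamma m/2})[g]$. ∎

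Let $k=k((1-\delta)\varepsilon)+1$, and suppose that some $Q$ satisfies the hypothesis of Lemma 3 with $m=k$. Choose $0\le g\in\Pi_{2k}$ with $[g]=1$ and $L_{(1-\delta)\varepsilon}\,g<0$.

The function $u(s)=Q'(g*\varphi_s)$ is a polynomial in $s$ of degree at most $k$. For $0\le s\le\varepsilon$, (7) gives $[g*\varphi_s]\le\mathbb E(1+\sqrt s|Z|)^{2k}\le C^k$. By Lemma 3 and (4),

$$|u(s)-L_{\varepsilon-s}\,g|\le\xi:=C^kk^{-\gamma k/2}.$$

Therefore $u(\delta\varepsilon)\le\xi$. By (6), also $u(\varepsilon)\ge c^k-\xi$.

Because $g\ge0$, the function $s^{n/2}u(s)$ is nonnegative and nondecreasing. So $|u|\le2^{n/2}\xi$ on $[\delta\varepsilon/2,\delta\varepsilon]$. Chebyshev's bound for the growth of a polynomial outside an interval then gives $u(\varepsilon)\le2^{n/2}(8/\delta)^k\xi$. This contradicts $u(\varepsilon)\ge c^k-\xi$ for large $k$. ∎

### A.4 Proof of (c)

Let $x_1,\dots,x_K\in[-r_0,r_0]$ be support points, with $r_0$ fixed. By (2), each is a zero of $\Phi$ of order at least two. Apply the maximum principle to $\Phi(\zeta)/\prod_j(\zeta-x_j)^2$ on the disc of radius $|z|+r_0+\sqrt K$. With (9), this gives

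$$|\Phi(z)|\le\chi\,C^Ke^{C|z|^2}\big((1+|z|^2)/K\big)^K .$$

By (10) and (11), $\chi^2\le\chi(C/K)^K$. ∎

## B Proof of Lemma 2

### B.1 Lower bound under (C)

For a convex body $\Omega$ and $g\in\Pi_m$, the $L^1$ Markov inequality [23] states that $\|\partial_ig\|_{L^1(\Omega)}\le C_\Omega m^2\|g\|_{L^1(\Omega)}$. By (4), every $0\le g\in\Pi_{2k}$ satisfies

$$L_\varepsilon g\ge\big(1-C(e^{C\varepsilon k^4}-1)\big)Pg .$$

This is nonnegative when $\varepsilon k^4\le c$.

### B.2 Upper bound under (C) or (J)

Translate and dilate so that the first coordinate $X$ of $x^*$ has support $[0,1]$. Its distribution function satisfies

$$G(\lambda u)\le C\lambda^{c_1}G(u)\qquad(\lambda\ge1,\ u>0).$$

Under (J), take $c_1=a+1$. Under (C), take $c_1=n$ and contract the cap $\{x_1\le\lambda u\}$ toward a point of the body with $x_1=0$.

For even $d$, define $r\in\Pi_{d-1}$ by $r(\sin^2\theta)=\big(\sin d\theta/(d\sin\theta)\big)^2$. Then $r(0)=1$ and $r'(0)=-(d^2-1)/3$. We have $r(\sin^2\theta)\le\cos^2(d\theta/2)$ and $\frac14\sin^2d\theta\le\sin^2(d\theta/2)$. Adding these gives

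$$0\le(1+d^2x/4)\,r(x)\le1\qquad(0\le x\le1).$$

Markov's inequality bounds the $j$th derivatives of this polynomial and of $r$ by $(2d^2)^j$ on $[0,1]$. Taylor's formula then gives

$$|r(x+iy)|\le\frac{e^{2d^2|y|}}{1+d^2x/4}\quad(0\le x\le1),\qquad r(\zeta)=1-\tfrac{d^2-1}3\zeta+O(d^4|\zeta|^2)\quad(d^2|\zeta|\le1).$$

Suppose that $\varepsilon^{1/4}k(\varepsilon)\to\infty$ along a sequence. Choose integers $m\to\infty$ with $\sqrt m=o(\varepsilon^{1/4}k(\varepsilon))$ and $m\sqrt\varepsilon\to0$. Choose even $d$ with $md^2\sqrt\varepsilon\to3$.

Then $q=r^m$ has degree $o(k(\varepsilon))$, and $q(\sqrt\varepsilon z)\to e^{-z}$ locally uniformly. Moreover, eventually

$$|q(\sqrt\varepsilon(u+iy))|\le e^{7|y|}\big(1+\tfrac u{2m}\big)^{-m}\qquad(0\le u\le\varepsilon^{-1/2}).$$

Let $\mu$ be the law of $X/\sqrt\varepsilon$ divided by $G(\sqrt\varepsilon)$. Then $\mu[0,1]=1$ and $\mu[0,\lambda]\le C\lambda^{c_1}$ for $\lambda\ge1$. The last bound on $q$ decreases in $m$, so it controls the tails uniformly. For each fixed integer $j\ge1$ we obtain

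$$\frac{L_\varepsilon(q^j)}{G(\sqrt\varepsilon)}=e^{-j^2/2}\int e^{-ju}\,d\mu+o(1),\qquad e^{-j}\le\int e^{-ju}\,d\mu\le C,$$

with $C$ independent of $j$.

Positivity of $L_\varepsilon$ on squares gives $L_\varepsilon(q^{j+1})^2\le L_\varepsilon(q^2)L_\varepsilon(q^{2j})$. In the limit,

$$e^{-(j+1)^2-2(j+1)}\le C^2e^{-2-2j^2}.$$

This fails for large $j$. Hence $k(\varepsilon)=O(\varepsilon^{-1/4})$.

### B.3 The constant under (J)

Rescaling to $[0,1]$ replaces $\varepsilon$ by $\varepsilon/\ell^2$, so take $\ell=1$. Write $\|\cdot\|$ for the $L^2(P)$ norm.

**Step 1: an operator criterion.** A nonnegative polynomial on $\mathbb R$ is a sum of squares. Each $q\in\Pi_k$ equals $r*\varphi_\varepsilon$ for a unique $r\in\Pi_k$. Apply

$$e^{-\varepsilon(\partial_1+\partial_2)^2/2}=e^{-\varepsilon\partial_1\partial_2}e^{-\varepsilon\partial_1^2/2}e^{-\varepsilon\partial_2^2/2}$$

to $q(x_1)q(x_2)$, and set $x_1=x_2$. This gives

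$$L_\varepsilon(q^2)=\sum_{j\ge0}\frac{(-\varepsilon)^j}{j!}\|r^{(j)}\|^2 .$$

For a bounded operator $B$, put $\mathcal F_\tau(B)=\sum_j\frac{(-\tau)^j}{j!}(B^j)^*B^j$. Let $B_k=k^{-2}\,d/dx$ on $\Pi_k\subset L^2(P)$, and let $\lambda_k(\tau)$ be the least eigenvalue of $\mathcal F_\tau(B_k)$. Then

$$k(\tau/k^4)\ge k\iff\lambda_k(\tau)\ge0. \tag{12}$$

Testing on constants shows that $\lambda_k(\tau)\le1$. We will prove

$$\sup_k\|B_k\|<\infty,\qquad\lambda_k(\tau)\to\lambda(\tau):=\inf\operatorname{spec}\mathcal F_\tau(V_a\oplus V_b). \tag{13}$$

**Step 2: constant $v$.** Let $w_0\propto x^a(1-x)^b$ be the density. Let $\pi_m$ be its orthonormal polynomials, with positive leading coefficients.

Suppose first that $a,b>0$. For $j<m$, integration by parts and orthogonality give

$$\langle\pi_m',\pi_j\rangle=b\,\pi_j(1)\int\frac{\pi_mw_0}{1-x}-a\,\pi_j(0)\int\frac{\pi_mw_0}x .$$

Orthogonality and the identity $\int((1-x)\pi_m^2w_0)'=0$ give

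$$a\,\pi_m(0)\int\frac{\pi_mw_0}x=a\int\frac{\pi_m^2w_0}x=2m+a+b+1 .$$

The other endpoint is symmetric. Therefore

$$\langle\pi_m',\pi_j\rangle=(2m+a+b+1)\Big(\frac{\pi_j(1)}{\pi_m(1)}-\frac{\pi_j(0)}{\pi_m(0)}\Big)\qquad(j<m). \tag{14}$$

By continuity, this holds for all $a,b\ge0$. The entries with $j\ge m$ vanish. The endpoint values satisfy $\pi_m(1)\sim c\,m^{b+1/2}$ and $\pi_m(0)\sim(-1)^mc'm^{a+1/2}$ [22, Chapter 4].

Divide $(0,1)$ into $M=\lfloor k/2\rfloor+1$ equal intervals $I_0,\dots,I_{M-1}$. Define an isometry $J_k:\Pi_k\to L^2(0,1)^2$ by

$$J_k\pi_m=\sqrt{M/2}\,\big(1,(-1)^m\big)\mathbf 1_{I_{\lfloor m/2\rfloor}} .$$

By (14), the matrix kernel of $J_kB_kJ_k^*$ is uniformly bounded. It converges almost everywhere to

$$2y\,\mathbf 1_{x<y}\operatorname{diag}\big((x/y)^{b+1/2},\,-(x/y)^{a+1/2}\big),$$

because the cross terms cancel within each pair of indices. Hence the operators converge in Hilbert–Schmidt norm.

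The unitary map $g\mapsto\sqrt2\,x^{a+1/2}g(x^2)$ from $L^2(s^ads)$ to $L^2(0,1)$, and its analogue for $b$, identify the limit with $V_b\oplus(-V_a)$. In particular, $V_a$ and $V_b$ are compact. The map $\mathcal F_\tau$ is norm continuous and is unaffected by the sign of a direct summand. Also, $\mathcal F_\tau(J_kB_kJ_k^*)$ is a copy of $\mathcal F_\tau(B_k)$ on the range of $J_k$ and is the identity on its orthogonal complement. This proves (13) for $w_0$.

**Step 3: general $v$.** Let $w$ be the density of $P$. It is comparable to $w_0$, so $\|B_k\|$ remains bounded. Given $\eta\in(0,1)$, choose a polynomial $s$ of degree $d$ with $|s^2w_0/w-1|\le\eta$ on $(0,1)$.

Let $r\in\Pi_k$ with $\|r\|_w=1$. For fixed $j$, Leibniz's rule gives $\|(sr)^{(j)}-sr^{(j)}\|_{w_0}=O(k^{2j-2})$. Uniformly in $r$, it follows that

$$\Big|\,\|B_{k+d}^j(sr)\|_{w_0}^2-\|B_k^jr\|_w^2\,\Big|\le\eta C^j+o(1).$$

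Both squared norms are at most $2C^j$, with $C$ independent of $\eta$. Summing the series gives

$$\lambda_k(\tau;w)\ge\lambda_{k+d}(\tau;w_0)-C\eta-o(1).$$

Exchange $w$ and $w_0$ for the reverse bound, and let $\eta\to0$. This proves (13).

**Step 4: the threshold.** Put $\tau_*=\min(\tau_a,\tau_b)$. It is positive because $V_a$ and $V_b$ are bounded.

The operator $\mathcal F_\tau(V_a\oplus V_b)-I$ is compact, entire in $\tau$, and zero at $\tau=0$. By the analytic Fredholm theorem, $\mathcal F_\tau(V_a\oplus V_b)$ is invertible outside a discrete set of $\tau$. So $\lambda(\tau)>0$ for every $\tau\in(0,\tau_*)$ outside that set. By (12), (13) and monotonicity of $k(\cdot)$,

$$\liminf_{\varepsilon\downarrow0}\varepsilon k(\varepsilon)^4\ge\tau_* .$$

Section B.2 now shows that $\tau_*<\infty$. By (5), there are $\tau\ge\tau_*$ arbitrarily close to $\tau_*$ with $\lambda(\tau)<0$. Using (12), (13) and monotonicity again gives $\limsup\varepsilon k(\varepsilon)^4\le\tau_*$. ∎

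## C Proofs of Theorem 1 and Corollary 1

Combine (3), Lemma 1(a,b) and Lemma 2. Under (J),

$$2k(\varepsilon)\log k(\varepsilon)\sim\tfrac\kappa2\,\varepsilon^{-1/4}\log(1/\varepsilon),$$

and $\gamma,\delta$ are arbitrary. This proves the claims for $d^2$, $\Delta$ and $\chi^2$. The same bounds give the order under (C).

For $\Gamma$, put $D=\sigma^2+\varepsilon$. Convex duality and (1) give

$$\Gamma(\varepsilon)=\sup_{s>0}\psi(s),\qquad\psi(s)=\Delta(s-\sigma^2)-\frac n2\Big(\frac Ds-1-\log\frac Ds\Big).$$

The function $\psi$ is concave in $1/s$, since (1) is a minimum of affine functions of $\beta$. We have $\psi(D)=\Delta(\varepsilon)>0$.

Fix $\delta\in(0,1)$. At $s=D\pm\delta\varepsilon$, the subtracted term is of order $\varepsilon^2$, while $\Delta=o(\varepsilon^2)$. So $\psi<0$ at both points, and the supremum is taken between them. The function $\Delta$ is nondecreasing because the class of mixtures shrinks as $t$ grows. Hence

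$$\Delta(\varepsilon)\le\Gamma(\varepsilon)\le\Delta((1+\delta)\varepsilon).$$

This proves Theorem 1. ∎

For the corollary, differentiation of Gaussian mixtures gives

$$\mathbb E[x-y\,|\,y]=t\nabla\log f,\qquad\mathbb E[x^*-y\,|\,y]=\sigma^2\nabla\log p,\qquad\mathbb E[|x-y|^2\,|\,y]=nt+t^2\,\nabla^2f/f .$$

Jensen's inequality gives $\int(\nabla^2f)^2/f\le2n/t^2$ and $\int(\nabla^2p)^2/p\le2n/\sigma^4$. Therefore

$$nD-nt=t^2\int(p-f)\,\nabla^2f/f=O(\chi).$$

Since $x$ and $x^*$ are independent given $y$,

$$nD^*=nD+n\sigma^2-2t\sigma^2\int\nabla p\cdot\nabla\log f .$$

Integration by parts shows that the last integral equals $\int|\nabla p|^2/p+\int\nabla^2p\,\log(p/f)$. There are no boundary terms, because $\log(p/f)$ grows at most quadratically. The second term is $O(\chi)$, by Cauchy–Schwarz and the inequality $u\log^2u\le(u-1)^2$. Substituting $n\,\mathrm{mmse}=n\sigma^2-\sigma^4\int|\nabla p|^2/p$ finishes the proof. ∎

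## D Proof of Theorem 2

Rescale so that $\ell=1$. Write $Q=Q_\varepsilon$, $k=\kappa\varepsilon^{-1/4}$ and $S=\mathcal I\cap\operatorname{supp}Q$. Norms are in $L^2(P)$.

**Step 1: upper bounds on the counts.** Apply Lemma 1(c) with $K=\min(|S|,\lfloor1/\varepsilon\rfloor)$. By Theorem 1, $K\log(K/C)\le(1+o(1))k\log k$. Hence

$$|S|\le(1+o(1))k. \tag{15}$$

By (8), $1-\Phi(x)\le Ce^{C|x|-c\varepsilon x^2}$ for real $x$. So the whole support lies in $|x|\le C/\varepsilon$.

By (10), $\mathbb E|\Phi(W)|\ge\chi^2$. By (9) and Theorem 1, the event $|W|>1/\varepsilon$ contributes at most $C\chi e^{-c/\varepsilon^3}\le\chi^2/2$. Thus $|\Phi(z_0)|\ge\chi^2/2$ for some $|z_0|\le1/\varepsilon$. Jensen's formula centered at $z_0$, together with (9), bounds the number of zeros in $|x|\le C/\varepsilon$ by $O(\varepsilon^{-2}+\log(1/\chi))=O(\varepsilon^{-2})$. The support is therefore finite, with at most this many points.

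**Step 2: comparison with $P$.** Fix $\theta\in(0,1)$ and let $m=\lfloor\theta k\rfloor$. Since $\|p-f\|_1\le\chi$, Lemma 3 applies with any $\gamma\in(0,1)$ such that $(1+\gamma)\theta<1$. With (6), it gives

$$Q'(q^2)=L_\varepsilon(q^2)+o(1)\|q\|^2,$$

uniformly over $q\in\Pi_m$.

By (13), $\|q'\|\le Cm^2\|q\|$ on $\Pi_m$. Leibniz's rule then gives $|P((q^2)^{(2j)})|\le4^j(Cm^2)^{2j-1}\|q'\|\|q\|$ for $j\ge1$. Insert this in (4) and use $\varepsilon m^4\le C$. We obtain

$$Q'(q^2)\le(1+o(1))\|q\|^2+Cm^{-2}\|q'\|\|q\|\le C\|q\|^2. \tag{16}$$

Taking $q=x^m$ gives $Q'(|x|>2)\le C4^{-m}$. With the tail bound of Lemma 3, this proves the mass bound in (a).

**Step 3: upper bounds on the weights.** Let $T_j$ be the Chebyshev polynomials of $[0,1]$, so that $T_j((1+\cos\phi)/2)=\cos j\phi$. For $x_0\in S$, take

$$q(x)=1+2\sum_{j=1}^mT_j(x_0)T_j(x),\qquad\text{so that }A(q^2)=q(x_0).$$

The identity $T_{2j}=2T_j^2-1$ gives $T_j^2+T_{2j}^2\ge c$ on $\mathbb R$, so $q(x_0)\ge cm$. For small $\varepsilon$, $Q$ and $Q'$ agree on $\mathcal I$, so $Q\{x_0\}q(x_0)^2\le Q'(q^2)$. Since $\varrho$ is bounded, (16) yields

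$$\omega(x_0):=k\,Q\{x_0\}\le C\qquad(x_0\in S). \tag{17}$$

Now let $x_0$ range over a compact subset of $(0,1)$. The estimates below are uniform in $x_0$. In the variable $\phi$, the polynomial $q$ is the average of two Dirichlet kernels. Hence $q(x_0)=m+O(1)$, and $q$ is bounded on $[0,1]$ outside any fixed neighborhood of $x_0$. It follows that $\|q\|^2=(\varrho(x_0)+o(1))m$.

We also have $|q'|\le Cm^2$ on $[0,1]$. Near the endpoints, this is Markov's inequality on fixed intervals where $q$ is bounded. Elsewhere, it is Bernstein's inequality with $|q|\le2m+1$.

Thus (16) gives $Q'(q^2)\le(\varrho(x_0)+o(1))m$, and so $Q\{x_0\}\le(\varrho(x_0)+o(1))/m$. Letting $\theta\uparrow1$, we conclude that

$$\omega\le\varrho+o(1)\quad\text{uniformly on compact subsets of }(0,1). \tag{18}$$

**Step 4: the bounds are attained.** Let $\nu=k^{-1}\sum_{x\in S}\delta_x$, so that $Q=\omega\nu$ on $\mathcal I$. Let $g\ge0$ be continuous with compact support in $(0,1)$. By (18) and the weak convergence $Q\to P$,

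$$\nu(g)\ge(1-o(1))\,Q(g/\varrho)\to P(g/\varrho)=A(g).$$

By (15), the total mass of $\nu$ is at most $1+o(1)$. Therefore $\nu\to A$ weakly and $|S|\sim k$. This completes (a).

By (17), (18) and this convergence, $\int(\omega-\varrho)_+\,d\nu\to0$. Also $\int(\omega-\varrho)\,d\nu=Q(S)-\nu(\varrho)\to0$. Hence $\int|\omega-\varrho|\,d\nu\to0$, which proves (b).

The function $u\log u$ is uniformly continuous on bounded subsets of $[0,\infty)$. So the atoms of $S$ contribute

$$Q(S)\log k-\int\omega\log\omega\,d\nu=\log k-\int\varrho\log\varrho\,dA+o(1)$$

to the entropy. If the other atoms have total mass $\eta$, they contribute at most $\eta\log(C\varepsilon^{-2}/\eta)=o(1)$. This proves (c). ∎

## E Proof of Theorem 3

For fixed $\lambda>0$, Theorem 1 gives

$$\Delta(\lambda\varepsilon_N)=N^{-\lambda^{-1/4}+o(1)},\qquad d(\lambda\varepsilon_N)^2=N^{-\lambda^{-1/4}+o(1)}. \tag{19}$$

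Let $\lambda<1$ and $\varepsilon=\lambda\varepsilon_N$. Then $\mathrm{KL}(p^{\otimes N}\|f^{\otimes N})=N\Delta(\varepsilon)\to0$, so the total variation distance between the two batch laws tends to zero. Under $f$, the event $U_N'\ge\sigma^2+\varepsilon$ has probability at least $1-\alpha$. This proves (b).

Put $\eta=\sqrt{\log N/N}$. By [24], the empirical law is within Kolmogorov distance $\eta$ of the sampling law with probability at least $1-2N^{-2}$. So $U_N$ satisfies the hypothesis of (b) with $\alpha=2N^{-2}$. This gives the lower bound in (a).

Now let $\lambda>1$ and $t=\sigma^2+\lambda\varepsilon_N$. Suppose that $d_K(\hat p_N,p)\le\eta$ and $U_N>t$. A mixture of larger component variance is also a mixture of component variance $t$. Hence some $g=Q*\varphi_t$ satisfies $d_K(g,p)\le2\eta$.

Every derivative of $g$ and $p$ is bounded by a constant depending only on its order and $\sigma$. Apply the Landau–Kolmogorov inequality

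$$\|F'\|_\infty\le C_j\|F\|_\infty^{1-1/j}\|F^{(j)}\|_\infty^{1/j}$$

to the difference of their distribution functions. Since $j$ is arbitrary, $\|g-p\|_\infty\le N^{-1/2+o(1)}$. The Gaussian tails of $p$ then give

$$\|g-p\|_1=2\int(p-g)_+\le4\log N\,\|g-p\|_\infty+2\int_{|y|>\log N}p\le N^{-1/2+o(1)} .$$

For large $N$ this contradicts (19), because $\lambda^{-1/4}<1$. Hence $\Pr[U_N>\sigma^2+\lambda\varepsilon_N]\le2N^{-2}$ for large $N$, which completes (a). ∎
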